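# The Exact Query–Approximation Trade-off for Correlation Clustering with a Noisy Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider correlation clustering of $n$ elements whose similarities in $[0,1]$ are seen only through Bernoulli samples. Known algorithms reach cost $5\cdot\mathrm{OPT}+\epsilon$, with query bounds that grow to $n^6/\epsilon^2$ in the worst case. We ask which approximation ratio, with no additive error, can be reached with $k$ queries per pair on average, and we determine it exactly as $n\to\infty$. It is infinite for $k<1$, tends to $2$ as $k$ decreases to $1$, and equals $9/8$ for $k=2$ and $28/27$ for $k=3$. We also prove that the minimax probability of failing to find an $\alpha$-approximation tends to $(1+\alpha)^{-k}$ for all integers $k\ge(\alpha+1)/(\alpha-1)$. For $\alpha=5$, polynomial-time algorithms approach this value for every $k\ge2$.

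## 1 Introduction

In *correlation clustering* [1], each of the $m=\binom n2$ pairs $e\in E=\binom V2$ of a set $V=[n]$ has a similarity $s_e\in[0,1]$. We identify a clustering $\mathcal C$ with the set of pairs that it puts together, and write $\mathcal C_e\in\{0,1\}$ for the indicator of this set. The task is to minimize
$$\mathrm{cost}_s(\mathcal C)=\sum_{e\in\mathcal C}(1-s_e)+\sum_{e\notin\mathcal C}s_e=\sum_{e\in E}|s_e-\mathcal C_e|.$$
The minimum is denoted by $\mathrm{OPT}(s)$.

Similarities often come from experiments or human judgments, which are expensive and unreliable. Kuroki, Miyauchi, Bonchi and Chen [2] modeled this by an oracle that answers a query on $e$ with a fresh sample of mean $s_e$. Their algorithms estimate on which side of $1/2$ a similarity lies and run KwikCluster [3], for an expected cost of at most $5\cdot\mathrm{OPT}+\epsilon$.

These guarantees leave the price of noise unclear. The fixed confidence bound of [2] depends on the gaps $|s_e-1/2|$ and reaches order $n^6/\epsilon^2$. The fixed budget bound is vacuous for $O(n^2)$ queries and constant $\epsilon$. Lower bounds are left open there. Without noise, on the other hand, $m$ queries reveal the instance. This suggests our question: *what is the best approximation ratio that $km$ noisy queries can guarantee?*

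### 1.1 Our contributions

There is a simple obstacle. Suppose that one unknown pair has similarity $1-q\ge 1/2$ and all others have similarity $0$, so that $\mathrm{OPT}=q$. A learner that spreads its queries evenly overlooks the pair with probability $q^k$, and then pays $1-q$. We show that, for large $n$, no instance forces a worse expected ratio.

- **The optimal ratio (Theorem 1).** We determine the limiting minimax ratio for every real $k>1$. For integers it equals
$$1+\frac1k\Big(\frac{k-1}{2k}\Big)^{k-1}.$$
No finite ratio is possible for $k<1$, while $m+O_\eta(n)$ queries give $2+\eta$. The lower bound persists under an additive error of $o(n)$.

- **The optimal error probability (Theorem 2).** For the fixed budget problem of [2], we find the exact limiting minimax error probability for all fixed $\alpha>1$ and $\epsilon\ge0$, and all integers $k$ above an explicit threshold. This determines the fixed confidence sample complexity up to one query per pair, and up to $o(m)$ queries when $\epsilon=0$ (Corollary 2).

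- **Polynomial time.** Our algorithm uses an offline approximation algorithm as a black box. With $2m$ queries and large $n$, it achieves expected ratio $1.6+\eta$ in polynomial time. It also returns a $5$-approximation except with probability $1/36+\eta$, and unlimited computation cannot improve on $1/36$.

Only $O_\eta(n)$ of the queries are adaptive, but they matter. The optimal ratio is $1+\Theta(2^{-k}/k)$, whereas every non-adaptive algorithm has ratio $1+\Omega(k^{-1/2})$.

### 1.2 Related work

**Correlation clustering with queries.** The closest work is [2], and we know of no later improvement of its worst-case guarantees. For noiseless binary similarities, $T$ queries give expected cost $3\cdot\mathrm{OPT}+O(n^3/T)$ [4, 5]. It is observed in [5] that the difficulty of finding a positive pair forces an additive term. Our hard instances are a weighted version of that observation. A purely additive error $\gamma n^2$ takes $\Theta(n/\gamma^2)$ noiseless queries [4, 6]. These results concern budgets below $m$.

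**Clustering under noise.** Other work assumes a planted clustering that is observed through noise [7, 8, 9]. Here $s$ is arbitrary.

**Offline algorithms.** The offline problem is APX-hard [10]. Cao et al. [11] obtained the ratio $1.485+\eta$, which recent preprints lower to $1.387$ [12] and to just below $4/3$ [13]. A randomized black-box reduction extends such ratios from binary similarities to similarities in $[0,1]$, with arbitrarily small loss [14, Theorem 20]. Our numerical examples use only the resulting polynomial-time algorithm with expected ratio $3/2$.

**Techniques.** Restricting attention to few plausible pairs is the idea behind preclustering [15], although we use a different construction. Lemma 3 is a counting variant of the known fact that optimal clusters have diameter at most two (see [16]). We also use standard cut-norm estimates [17], branching for cluster editing [18], and change of measure as in bandit lower bounds [19].

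## 2 Problem statements

The similarity function $s$ is unknown. A query on $e$ returns an independent $\mathrm{Bern}(s_e)$ sample, and queries may be adaptive. Our upper bounds also cover any oracle with independent answers in $[0,1]$ of mean $s_e$, since an answer $x$ can be replaced by a $\mathrm{Bern}(x)$ coin.

A clustering is *$(\alpha,\epsilon)$-approximate* if its cost is at most $\alpha\,\mathrm{OPT}(s)+\epsilon$. Problems 2 and 3 are the worst-case versions of the two formulations in [2], with $\epsilon=0$ allowed.

**Problem 1 (Fixed budget, expected ratio).** Find the infimum $\mathsf A_n(T)$ of all $\alpha$ for which some algorithm with at most $T$ queries satisfies $\mathbb E[\mathrm{cost}_s(\mathcal C_{\rm out})]\le\alpha\,\mathrm{OPT}(s)$ for every $s$.

**Problem 2 (Fixed budget, error probability).** Find the infimum $\mathsf P_n(T;\alpha,\epsilon)$, over algorithms with at most $T$ queries, of the worst-case probability that $\mathcal C_{\rm out}$ is not $(\alpha,\epsilon)$-approximate.

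**Problem 3 (Fixed confidence).** Find the infimum $\mathsf T_n(\delta;\alpha,\epsilon)$ of the worst-case expected number of queries, over algorithms whose output is $(\alpha,\epsilon)$-approximate with probability at least $1-\delta$ on every instance.

All our lower bounds hold even if the budget is only respected in expectation on each instance.

For real $k\ge0$, write $j=\lfloor k\rfloor$ and $f=k-j$, and define
$$g_k(q)=(1-f)q^j+fq^{j+1},\qquad \alpha_\beta(k)=\beta+\sup_{0<q\le1}\frac{g_k(q)}{q}\big(1-(1+\beta)q\big).$$
For integers $k\ge1$, maximizing over $q$ gives
$$\alpha_\beta(k)=\beta+\frac1k\Big(\frac{k-1}{(1+\beta)k}\Big)^{k-1},$$
with $0^0=1$. Moreover, $\alpha_1(k)=\infty$ for $k<1$, and $\alpha_1(k)=3-k$ for $1\le k\le5/3$. For a vector $x$ indexed by pairs, we write $x(F)=\sum_{e\in F}x_e$.

## 3 Fixed budget setting

**Algorithm.** SweepExplore (Algorithm 1) spends almost all of its budget on a uniform sweep. It then explores around the positive answers, avoiding vertices of very high degree. Finally, it measures the discovered pairs between low-degree vertices accurately. For every other pair it keeps a single answer.

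The algorithm calls an offline algorithm of expected ratio $\beta\in[1,5]$. Exhaustive search gives $\beta=1$. Throughout, $\eta$ is smaller than a suitable absolute constant, $N=\eta^{-2}$ is an integer, and $1\le k\le N$.

> **Algorithm 1: SweepExplore$(k,\eta)$**
>
> 1. **Sweep.** List the pairs in uniformly random order. Query them cyclically, making $\max\{m,\lceil km\rceil-\lfloor\eta m\rfloor\}$ queries. Let $X_e$ be the first answer for $e$. Let $G$ be the graph of the pairs that returned $1$ at least once.
> 2. **Explore.** Call a vertex a *hub* if its current degree in $G$ is at least $N^6$. While some unexplored pair $e\notin G$ has its endpoints joined by a path in $G$ with at most four edges and no hub (endpoints included), *explore* the first such pair: query it $N$ times, and add it to $G$ if some answer is $1$.
> 3. **Estimate.** Draw $\tau$ uniformly from $\{N^4+1,\dots,2N^4\}$. Call $v$ *heavy* if $\deg_G(v)\ge\tau$, and *light* otherwise. For each edge $e$ of $G$ with two light endpoints, let $\hat s_e$ be the mean of $N$ fresh answers. For all other pairs, let $\hat s_e=X_e$.
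> 4. **Solve.** If $\mathrm{OPT}(\hat s)\le N$, return an optimal clustering for $\hat s$. Otherwise, run the offline algorithm $N$ times independently on $\hat s$, and return the result of least $\mathrm{cost}_{\hat s}$.

**Analysis.** Fix $s$ and an optimal clustering $\mathcal C^*$. Let $q_e=|s_e-\mathcal C^*_e|$ and $Q=q(E)=\mathrm{OPT}(s)$. Thus $q_e$ is both the cost of $e$ in the optimum and the probability that an answer on $e$ contradicts the optimum. All our upper bounds follow from one statement.

**Proposition 1.** *SweepExplore makes at most $\max\{1,k-\eta\}\,m+n\eta^{-50}$ queries. For fixed $\eta$, it runs in polynomial time apart from the offline calls. There are a random set $S\subseteq E$ and a random variable $R\ge0$ with $\mathbb E R=O(\eta Q)$ such that*
$$\mathrm{cost}_s(\mathcal C_{\rm out})\le\beta Q+\sum_{e\in S}\big(1-(1+\beta)q_e\big)+R. \tag{1}$$
*Here $\Pr[e\in S]\le g_k(q_e)$ for every $e$. If $k$ is an integer, then $\Pr[F\subseteq S]\le\prod_{e\in F}q_e^k$ for every $F\subseteq E$.*

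In words, each overlooked pair is charged $1-q_e$ and every other pair is charged $\beta q_e$. For $k\ge1+\eta$ and large $n$, the number of queries is at most $km$.

*Proof sketch.* The errors of the single answers at heavy vertices nearly cancel, simultaneously for all clusterings. The random threshold $\tau$ controls the dependence between these answers and the set of heavy vertices. Between light vertices, only the unexplored pairs are estimated poorly. Such pairs are far apart in $G$ once the hubs are removed, and a graph lemma shows that the optimum of $\hat s$ need not pay for them. The complete proof is in Appendix A. ∎

**Theorem 1.**

1. *SweepExplore satisfies $\mathbb E[\mathrm{cost}_s(\mathcal C_{\rm out})]\le(\alpha_\beta(k)+O(\eta))\,\mathrm{OPT}(s)$ for every $s$.*
2. *For all $n\ge2$ and $k\ge0$, we have $\mathsf A_n(km)\ge\alpha_1(k)$. More generally, fix $k$ and $\alpha$. If $km$ queries suffice for expected cost $\alpha\,\mathrm{OPT}+o(n)$ on all instances, then $\alpha\ge\alpha_1(k)$.*

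*Consequently, $\lim_{n\to\infty}\mathsf A_n(km)=\alpha_1(k)$ for every real $k>1$.*

**Corollary 1.** *For $n^{-1/50}\le\gamma\le1/4$, the number of queries necessary and sufficient for expected ratio $1+\gamma$ is*
$$m\big(\log_2(1/\gamma)-\log_2\log_2(1/\gamma)+O(1)\big).$$

*Proof.* We have $\alpha_1(k)-1=\Theta(2^{-k}/k)$. Apply Theorem 1 with $\beta=1$ and with $\eta$ a small constant multiple of $\gamma$. Then $n\eta^{-50}=O(m)$. ∎

To state the result on the error probability, define, with $t$ ranging over integers,
$$\theta=\theta(\alpha,\epsilon)=\max_{t>\epsilon}\Big(\frac{1-\epsilon/t}{1+\alpha}\Big)^t .$$

**Theorem 2.** *Fix $\alpha>\beta$.*

1. *For every real $k$ with $\lfloor k\rfloor\ge(\alpha+1)/(\alpha-\beta)$,*
$$\lim_{n\to\infty}\mathsf P_n(km;\alpha,0)=g_k\Big(\frac1{1+\alpha}\Big).$$
2. *Fix $\epsilon\ge0$. Let $k_1$ be the least positive integer with $2^{k_1}\ge24/(\alpha-\beta)$, and let $k_0=k_1+\theta^{-k_1}$. For every integer $k\ge k_0$,*
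$$\lim_{n\to\infty}\mathsf P_n(km;\alpha,\epsilon)=\theta^k .$$

*In both cases, SweepExplore with an offline $\beta$-approximation comes arbitrarily close to the limit as $\eta\to0$.*

*Proof sketch for Theorems 1 and 2.* Taking expectations in (1) bounds the ratio. Sharp tail bounds for the sum in (1) bound the error probability. The lower bounds hide a small matching among pairs of similarity zero. The complete proofs are in Appendices B and C. ∎

**Comparison with existing methods.** The error bound for KC-FB in [2] is $2n^3\exp(-2T\Delta_{\min,\epsilon}^2/n^2)$, where $\Delta_{\min,\epsilon}$ can be of order $\epsilon/m$. For the same ratio $5$ and no additive error, Theorem 2 gives $6^{-k}$ for integers $k\ge2$, with no gaps and no factor depending on $n$. The limits in Theorem 2 do not involve $\beta$. In the stated range, the hardness of the offline problem therefore has no statistical cost in the limit.

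## 4 Fixed confidence setting

Inverting Theorem 2 gives the worst-case sample complexity.

**Corollary 2.** *Fix $\alpha>\beta$, $\epsilon\ge0$ and $\delta>0$.*

1. *If $\delta\le(1+\alpha)^{-\lceil(\alpha+1)/(\alpha-\beta)\rceil}$, then $\mathsf T_n(\delta;\alpha,0)/m$ converges to the unique $k$ with $g_k(1/(1+\alpha))=\delta$.*
2. *If $\delta\le\theta^{k_0}$, then for all large $n$,*
$$\Big|\frac{\mathsf T_n(\delta;\alpha,\epsilon)}m-\frac{\log(1/\delta)}{\log(1/\theta)}\Big|\le1 .$$

*The upper bounds come from SweepExplore with an offline $\beta$-approximation.*

*Proof.* The lower bounds in Theorem 2 hold for expected budgets and need no threshold on $k$ (Appendix C). For the first claim, $g_k(1/(1+\alpha))$ is strictly decreasing in $k$, so apply the lower and upper bounds just below and just above $k$. For the second, let $\ell=\log(1/\delta)/\log(1/\theta)$, and apply them at $\lceil\ell\rceil-1$ and $\lfloor\ell\rfloor+1$. ∎

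For example, a $5$-approximation with $99\%$ confidence takes $(2.768+o(1))\,m$ queries.

## 5 Conclusions

We determined the limiting approximation ratio for every budget of more than one query per pair, and the limiting error probability above an explicit threshold. The results are asymptotic. We have not optimized the term $n\eta^{-50}$, and we make no claim about practical performance. The ratio at a budget of exactly $m$ and the error probability below our thresholds remain open.

Some assumption on the noise is necessary. Under Gaussian noise of fixed variance, the zero instance and an instance with a single pair of similarity $1$ give mutually absolutely continuous transcripts. Both have optimum $0$, so no fixed budget achieves a finite ratio.

## References

[1] N. Bansal, A. Blum, S. Chawla. Correlation clustering. *Machine Learning*, 2004.

[2] Y. Kuroki, A. Miyauchi, F. Bonchi, W. Chen. Query-efficient correlation clustering with noisy oracle. *NeurIPS*, 2024.

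[3] N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM*, 2008.

[4] M. Bressan, N. Cesa-Bianchi, A. Paudice, F. Vitale. Correlation clustering with adaptive similarity queries. *NeurIPS*, 2019.

[5] D. García-Soriano, K. Kutzkov, F. Bonchi, C. Tsourakakis. Query-efficient correlation clustering. *WWW*, 2020.

[6] S. Garg, S. He, P. Papakonstantinou. Query lower bounds for correlation clustering under memory constraints. arXiv:2605.23104.

[7] C. Mathieu, W. Schudy. Correlation clustering with noisy input. *SODA*, 2010.

[8] A. Mazumdar, B. Saha. Clustering with noisy queries. *NeurIPS*, 2017.

[9] R. Teo, P. N. Karthik, R. K. Vinayak, V. Tan. Almost asymptotically optimal active clustering through pairwise observations. arXiv:2602.05690.

[10] M. Charikar, V. Guruswami, A. Wirth. Clustering with qualitative information. *JCSS*, 2005.

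[11] N. Cao, V. Cohen-Addad, E. Lee, S. Li, A. Newman, L. Vogl. Understanding the cluster linear program for correlation clustering. *STOC*, 2024.

[12] D. García-Soriano, A. Schohn. Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering. arXiv:2607.27829.

[13] S. Azizeddin, E. Kipouridis. Correlation clustering beyond the integrality gap of the cluster LP. arXiv:2612.40007.

[14] S. Chawla, K. Makarychev, T. Schramm, G. Yaroslavtsev. Near optimal LP rounding algorithm for correlation clustering on complete and complete k-partite graphs. *STOC*, 2015. Full version: arXiv:1412.0681.

[15] V. Cohen-Addad, E. Lee, S. Li, A. Newman. Handling correlated rounding error via preclustering. *FOCS*, 2023.

[16] L. Bastos et al. Efficient algorithms for cluster editing. *J. Comb. Optim.*, 2016.

[17] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

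[18] J. Gramm, J. Guo, F. Hüffner, R. Niedermeier. Graph-modeled data clustering: exact algorithms for clique generation. *Theory Comput. Syst.*, 2005.

[19] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

## Appendix A. Analysis of SweepExplore

### A.1 Notation and basic estimates

Call a nonnegative random variable *negligible* if its expectation is $O(\eta Q)$, with an absolute constant. Set $L=N^2$ and $D=N^4$.

From now on, $G$ and the hubs are taken at the end of Step 2 unless stated otherwise. Let $H$ be the set of heavy vertices. Every hub is heavy. Partition $E$ into three sets:

- $E_H$, the pairs that meet $H$;
- $\Gamma$, the edges of $G$ with two light endpoints;
- $Z$, the non-edges of $G$ with two light endpoints.

Note that $\hat s_e=0$ whenever $e\notin G$.

For each pair, draw in advance $\lceil k\rceil$ answers for Step 1, $N$ for Step 2 and $N$ for Step 3. Let $Y$ be the graph of the pairs $e$ for which some answer drawn for Steps 1 and 2 differs from $\mathcal C^*_e$. Pairs belong to $Y$ independently, with probability at most $2Nq_e$.

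Let $y_v$ be the degree of $v$ in $Y$. Let $C^*(v)$ be the cluster of $v$ in $\mathcal C^*$, and let $c_v=|C^*(v)|$. Since $G$ agrees with $\mathcal C^*$ outside $Y$,
$$|\deg_G(v)-(c_v-1)|\le y_v. \tag{2}$$

Let $\xi_e=|X_e-\mathcal C^*_e|-q_e$. These variables are independent and centered, with $|\xi_e|\le1$, $\mathbb E\xi_e^2\le q_e$ and $\mathbb E|\xi_e|\le2q_e$. Define
$$\rho_v=\sum_{u\ne v}q_{uv},\qquad \nu_v=\sum_{u\ne v}|\xi_{uv}|,\qquad U=\{v:\rho_v\ge N\}.$$
Then $\sum_v\rho_v=2Q$, $|U|\le2\eta^2Q$ and $\mathbb Ey_v\le2N\rho_v$. For $v\notin U$, independence gives
$$\mathbb E\nu_v^2\le\rho_v+4\rho_v^2\le5N\rho_v,\qquad \mathbb Ey_v^2\le2N\rho_v+4N^2\rho_v^2\le5N^3\rho_v. \tag{3}$$

### A.2 Accuracy of the estimates

**Lemma 1.** *There are a random variable $b_1$ with $\mathbb Eb_1^2\le Q$ and a negligible $R_0$ such that, for all clusterings $\mathcal C$ simultaneously,*
$$\Big|\sum_{e\in E_H}\big(|X_e-\mathcal C_e|-|s_e-\mathcal C_e|\big)-b_1\Big|\le O(\eta)\,|\mathcal C\triangle\mathcal C^*|+R_0 .$$

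*Proof.* Let $H_0=\{v:c_v-1\ge\tau\}$. Let $b_1$ be the sum of $\xi_e$ over the pairs that avoid $U$ and meet $H_0$. Since $\tau$ is independent of the answers, $\mathbb Eb_1^2\le Q$.

Fix $\mathcal C$, with clusters $C(v)$, and put $A=\mathcal C\triangle\mathcal C^*$. The summand in the lemma equals $\xi_e$ for $e\notin A$ and $-\xi_e$ for $e\in A$.

Let $A(v)=C(v)\triangle C^*(v)$ and $a_v=|A(v)|$, so that $\sum_va_v=2|A|$. We claim that
$$uv\in A\quad\Longrightarrow\quad a_u+a_v\ge c_v. \tag{4}$$
If $uv\in\mathcal C^*\setminus\mathcal C$, each element of $C^*(u)=C^*(v)$ is missing from one of the disjoint sets $C(u)$ and $C(v)$. If $uv\in\mathcal C\setminus\mathcal C^*$, each element of $C^*(v)$ lies outside $C(v)$ or in $C(u)\setminus C^*(u)$. This proves (4).

Call $v\notin U$ *calm* if $a_v<L$ and $v\notin H\triangle H_0$. Let $W$ be the set of the other vertices outside $U$. We treat four kinds of pairs. None of the negligible variables below depends on $\mathcal C$.

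*(i) Pairs that meet $W$.* Their contribution is at most $\Lambda=\sum_{v\in W}\nu_v$ in absolute value. Since $\nu_v\le\eta L+\nu_v^2/(\eta L)$,
$$\Lambda\le2\eta|A|+\sum_{v\notin U}\Big(\frac{\nu_v^2}{\eta L}+\nu_v\mathbf 1[v\in H\triangle H_0]\Big).$$
The event $v\in H\triangle H_0$ requires $\tau$ to separate $\deg_G(v)$ from $c_v-1$. By (2), its probability given the answers and the sweep order is at most $y_v/D$. By (3) and Cauchy–Schwarz, the term of $v$ therefore has expectation at most $5\eta\rho_v+5\rho_v/N^2$. Thus $\Lambda$ is at most $2\eta|A|$ plus a negligible variable.

*(ii) Pairs of calm vertices.* Such a pair lies in $E_H$ exactly when it meets $H_0$. In that case it is not in $A$, by (4) and $D\ge2L$. The contribution of these pairs therefore differs from $b_1$ by at most $\Lambda$.

*(iii) Pairs $uv$ with $u\in U$ and $v$ calm.* Let $V_u=V\setminus U$ if $u\in H$, and $V_u=H_0\setminus U$ otherwise. The contribution at $u$ is
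$$\sum_{v\in V_u\text{ calm}}\xi_{uv}\;-\;2\sum_{v\in V_u\cap A(u)\text{ calm}}\xi_{uv}. \tag{5}$$
Let $\mu_u$ be the maximum of $|\sum_{v\in B}\xi_{uv}|$ over the sets $B=V\setminus U$, $B=H_0\setminus U$, and $B=K\setminus U$ for clusters $K$ of $\mathcal C^*$. Adding second moments gives $\mathbb E\mu_u^2\le3\rho_u$. As $\rho_u\ge\eta^{-2}$, we get $\mathbb E\mu_u\le2\eta\rho_u$.

Call a cluster $K$ of $\mathcal C^*$ *large* if $|K|\ge2L$. By (4), the calm vertices of a large cluster lie in a single cluster of $\mathcal C$, which contains no other calm vertex. Hence $V_u\cap A(u)$ contains all or none of them. It contains calm vertices of at most two large clusters: $C^*(u)$, and the one whose calm vertices lie in $C(u)$.

So the first sum in (5) and the terms of the second sum from large clusters contribute at most
$$5\Big(\mu_u+\sum_{v\in W}|\xi_{uv}|\Big)$$
in absolute value. Summed over $u$, this is at most $5\Lambda$ plus a negligible variable.

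Now let $v\in V_u\cap A(u)$ be calm with $c_v<2L$. Then $v\notin H_0$, so $u\in H$. Either $v\in C^*(u)$ and $c_u<2L$, or $v\in C(u)$ and $|C(u)|\le c_v+a_v<3L$. There are thus at most $5L$ such vertices. If there is one, then $c_u\le3L+a_u$, and (2) gives $a_u+y_u\ge D-3L\ge D/2$. These vertices then contribute at most
$$10L\le20N^{-2}(a_u+y_u).$$
Summed over $u$, this is $O(\eta)|A|$ plus a negligible variable.

*(iv) Pairs inside $U$.* We may assume $U\neq\emptyset$. The summand also equals $(X_e-s_e)(1-2\mathcal C_e)$. Let
$$\kappa=\max_{B\subseteq U}\Big|\sum_{e\subseteq B}(X_e-s_e)\Big|.$$
Given $B\subseteq U$, form $B'\subseteq B$ by keeping each cluster of $\mathcal C$, restricted to $B$, independently with probability $1/2$. Then $1-2\mathcal C_e=3-8\Pr[e\subseteq B']$ for $e\subseteq B$. The sum of the summands inside $B$ is therefore at most $11\kappa$ in absolute value. Subtracting the case $B=U\setminus H$ from the case $B=U$ bounds the contribution by $22\kappa$.

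Finally, $\mathbb E\exp(\pm\eta(X_e-s_e))\le\exp(\eta^2q_e)$. Summing exponential moments over the $2^{|U|+1}$ choices of set and sign, and applying Jensen's inequality, gives
$$\mathbb E\kappa\le\frac{(|U|+1)\ln2}{\eta}+\eta Q\le5\eta Q .$$
Adding (i)–(iv) proves the lemma. ∎

Let $s'$ equal $0$ on $Z$ and $s$ elsewhere.

**Lemma 2.** *There are a random variable $b$ with $\mathbb Eb^2\le4Q$ and a negligible $R_1$ such that, for all clusterings $\mathcal C$,*
$$|\mathrm{cost}_{\hat s}(\mathcal C)-\mathrm{cost}_{s'}(\mathcal C)-b|\le O(\eta)\,\mathrm{cost}_s(\mathcal C)+R_1 .$$

*Proof.* Let $A=\mathcal C\triangle\mathcal C^*$. Pairs in $Z$ contribute nothing to the difference, and Lemma 1 covers $E_H$.

For $e\in\Gamma$, let $\zeta_e=|\hat s_e-\mathcal C^*_e|-q_e$. Given $\Gamma$, these variables are independent and centered, with variance at most $q_e/N$. The pairs in $\Gamma$ contribute $\zeta(\Gamma)-2\zeta(\Gamma\cap A)$, and
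$$2|\zeta(\Gamma\cap A)|\le\eta|A|+\eta^{-1}\sum_{e\in\Gamma}\zeta_e^2 .$$
The last term is negligible. Take $b=b_1+\zeta(\Gamma)$, and use the triangle inequality $|A|\le\mathrm{cost}_s(\mathcal C)+Q$. ∎

### A.3 The effect of exploration

**Lemma 3.** *Every graph has a clustering whose number of disagreements (separated edges plus joined non-edges) is at most the number of non-adjacent pairs at distance at most four.*

*Proof.* We use induction on the number of vertices. If no two vertices are at distance exactly three, all components have diameter at most two, and we take them as clusters.

Otherwise, let $u$ and $v$ be at distance three, with $\deg u\le\deg v$. Making $u$ a singleton creates $\deg u$ disagreements. Each of the $\deg v$ neighbors of $v$ is at distance two, three or four from $u$, and these pairs pay for the disagreements. Delete $u$, which decreases no distance, and apply the induction hypothesis. ∎

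Let $S^-$ be the set of unexplored pairs in $Z\cap\mathcal C^*$.

**Lemma 4.** *There is a negligible $R_2$ such that $\mathrm{OPT}(\hat s)\le\mathrm{cost}_{\hat s}(\mathcal C^*)-|S^-|+R_2$.*

*Proof.* We refine each cluster $K$ of $\mathcal C^*$ with $|K|\le9D$.

First make its hubs singletons. By (2), such a hub $v$ has $y_v\ge N^6-9D\ge N^6/2$. Isolating it costs at most $9D\le18y_v/N^2$, and the sum of these bounds over all vertices is negligible.

Let $K'$ be the rest of $K$. Suppose that $G[K']$ has $x$ non-edges, of which $z$ are unexplored. Since Step 2 has stopped, these $z$ pairs are at distance more than four in $G[K']$. Split $K'$ according to Lemma 3. If this separates $x_1$ edges and $x_0$ non-edges, then
$$x_1+(x-x_0)\le x-z.$$
Separating an edge raises $\mathrm{cost}_{\hat s}$ by at most $1$, and separating a non-edge lowers it by exactly $1$. The cost therefore drops by at least $z$. Since light vertices are not hubs, $z$ is at least the number of pairs of $S^-$ inside $K$.

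It remains to show that the number of pairs of $S^-$ in clusters of size above $9D$ is negligible. This number is at most the sum of $c_v$ over the light vertices $v$ with $c_v>9D$.

Isolating $v$ does not improve $\mathcal C^*$, so $\sum_{u\in C^*(v)\setminus\{v\}}s_{uv}\ge(c_v-1)/2$. If $v$ is light, the corresponding sum of the $X_{uv}$ is at most $2D-1$. For $c_v>9D$, this is at least $c_v/4$ below its mean. By Chebyshev's inequality, it has probability at most $16\rho_v/c_v^2$. The expected number of pairs is thus $O(Q/D)$. ∎

### A.4 Proof of Proposition 1

*Queries.* Let $G^\circ$ be the union, over all moments of Step 2, of the subgraphs of $G$ induced by the current non-hubs. All edges of $G^\circ$ at $v$ are present at the last moment when $v$ is not a hub. Hence $G^\circ$ has maximum degree less than $N^6$, and at most $n(N^{24}-1)/2$ pairs are within distance four in it. Steps 2 and 3 query only such pairs, at most $2N$ times each. Step 1 makes at most $\max\{1,k-\eta\}m+2$ queries. Since $N^{25}=\eta^{-50}$, the stated bound follows.

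*Time.* Only the exact computation in Step 4 needs comment. Round $\hat s$ to a nearest graph. A clustering of cost at most $N$ differs from this graph in at most $2N$ pairs. Branch, to depth $2N$, on which pair of an induced three-vertex path to flip, never flipping a pair twice. If $\mathrm{OPT}(\hat s)\le N$, some branch reaches a clustering whose flips are a subset of those of an optimal clustering. That clustering is optimal too. This decides whether $\mathrm{OPT}(\hat s)\le N$, and finds the optimum if so, in time $3^{2N}\mathrm{poly}(n,N)$.

*The offline calls.* We have
$$\mathrm{OPT}(\hat s)\le\sum_{e\in E}|X_e-\mathcal C_e^*|+\sum_{e\in\Gamma}|\hat s_e-\mathcal C^*_e|,$$
so $\mathbb E\,\mathrm{OPT}(\hat s)\le2Q$. Let $\beta'=1$ if $\mathrm{OPT}(\hat s)\le N$, and $\beta'=\beta$ otherwise.

By Markov's inequality, the best of $N$ runs exceeds $x\beta\,\mathrm{OPT}(\hat s)$ with conditional probability at most $x^{-N}$. Its expected excess over $\beta\,\mathrm{OPT}(\hat s)$ is thus at most $\beta\,\mathrm{OPT}(\hat s)/(N-1)$. Hence $\mathrm{cost}_{\hat s}(\mathcal C_{\rm out})$ is at most $\beta'\,\mathrm{OPT}(\hat s)$ plus a negligible variable.

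*Cost.* Every clustering satisfies $\mathrm{cost}_s\le\mathrm{cost}_{s'}+s(Z)$. Apply Lemma 2 to $\mathcal C_{\rm out}$, then the bound just proved and Lemma 4, and then Lemma 2 to $\mathcal C^*$. This gives, with $R_3$ negligible,
$$(1-O(\eta))\,\mathrm{cost}_s(\mathcal C_{\rm out})\le\beta'\big(\mathrm{cost}_{s'}(\mathcal C^*)-|S^-|\big)+s(Z)+(\beta'-1)b+R_3 .$$
The variable $(\beta'-1)|b|$ is negligible. Indeed, it vanishes unless $\mathrm{OPT}(\hat s)>N$, and in that case
$$|b|\le\eta^{-1}+\eta b^2\le\eta\,\mathrm{OPT}(\hat s)+\eta b^2.$$
Each pair of $S^-$ contributes $1$ to $\mathrm{cost}_{s'}(\mathcal C^*)$. So the quantity multiplied by $\beta'$ is nonnegative, and we may replace $\beta'$ by $\beta$ there. The pairs contribute as follows to $\beta(\mathrm{cost}_{s'}(\mathcal C^*)-|S^-|)+s(Z)$.

| Pair | Contribution |
|---|---|
| $e\notin Z$ | $\beta q_e$ |
| $e\in Z\setminus\mathcal C^*$ | $q_e\le\beta q_e$ |
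| $e\in S^-$ | $1-q_e$ |
| $e\in Z\cap\mathcal C^*$, explored | $\beta q_e+(1+\beta)(1-q_e)$ |

The last case requires $N$ zero answers in Step 2, so it has probability at most $q_e^N$. As $(1-q)q^{N-1}\le1/N$, its extra terms have a negligible sum. Therefore $(1-O(\eta))\,\mathrm{cost}_s(\mathcal C_{\rm out})$ is at most a negligible variable plus
$$\Phi=\beta Q+\sum_{e\in S^-}\big(1-(1+\beta)q_e\big).$$
We have $0\le\Phi\le\beta Q+|S^-|$ and $\mathbb E|S^-|\le Q$, so $\eta\Phi$ is negligible. Dividing by $1-O(\eta)$ proves (1) with $S^-$ in place of $S$.

*The set $S$.* Let $S$ consist of the pairs of $S^-$ that would have returned only zeros in the sweep had it been continued to $\lceil km\rceil$ queries. A given pair receives one of the additional queries with probability at most $\eta$, independently of its answers. Hence $\Pr[e\in S^-\setminus S]\le\eta q_e$, and (1) holds for $S$ after adding $|S^-\setminus S|$ to $R$.

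In the continued sweep, a pair is queried $j+1$ times with probability at least $f$, and $j$ times otherwise. Each answer on $e\in\mathcal C^*$ is zero with probability $q_e$, independently. Both probability bounds follow. ∎

## Appendix B. Upper bounds in Theorems 1 and 2

**Theorem 1.** Write $x_+=\max\{x,0\}$. The sum in (1) has expectation at most
$$\sum_eg_k(q_e)\big(1-(1+\beta)q_e\big)_+\le(\alpha_\beta(k)-\beta)\,Q .$$
This proves part 1. For the limit, take $\beta=1$, let $n\to\infty$, and then let $\eta\to0$. ∎

**Theorem 2.** In both parts $k\ge2$, so the budget $km$ is respected for large $n$. If $Q=0$, then (1) shows that the output has cost zero almost surely. Assume $Q>0$.

Let $\alpha'=\alpha-\sqrt\eta$ and $d=\alpha'-\beta$, with $\eta$ so small that $d\ge(\alpha-\beta)/2$. Call $F\subseteq E$ *bad* if
$$\sum_{e\in F}\big(1-(1+\beta)q_e\big)>dQ+\epsilon. \tag{6}$$
By (1), the algorithm fails only if $S$ is bad or $R>\sqrt\eta\,Q$. The second event has probability $O(\sqrt\eta)$. It remains to bound the probability that $S$ is bad.

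*Part 1.* Let $q_0=1/(1+\alpha)$ and $h(q)=q^{j-1}(1-f+fq)$, so that $g_k(q)=q\,h(q)$. Define
$$\sigma=\frac{q_0h'(q_0)}{h(q_0)}\ge j-1,\qquad \lambda=\frac{\sigma}{1+\sigma}(1+\alpha).$$
The assumption on $j$ gives $1+\beta\le\lambda<1+\alpha$. The function $h(q)(1-\lambda q)$ is log-concave on $(0,1/\lambda)$, and $\lambda$ was chosen so that its derivative vanishes at $q_0$. Hence, for all $q\in[0,1]$,
$$g_k(q)(1-\lambda q)_+\le q\,h(q_0)(1-\lambda q_0)=q\,g_k(q_0)(1+\alpha-\lambda).$$
If $S$ is bad, then (6) and $q(S)\le Q$ imply
$$\sum_{e\in S}(1-\lambda q_e)_+>(1+\alpha'-\lambda)Q.$$
For small $\eta$, Markov's inequality now gives
$$\Pr[S\text{ is bad}]\le g_k(q_0)\,\frac{1+\alpha-\lambda}{1+\alpha'-\lambda},$$
which tends to $g_k(q_0)$ as $\eta\to0$.

*Part 2.* Let $\pi(F)=\prod_{e\in F}q_e$ and $\theta'=\theta(\alpha',\epsilon)\ge\theta$. A bad set $F$ of size $t$ satisfies
$$t>(1+\alpha')\,q(F)+d\,q(E\setminus F)+\epsilon\qquad\text{and}\qquad Q<t/d .$$
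By the AM–GM inequality,
$$\pi(F)\le\Big(\frac{1-(\epsilon+d\,q(E\setminus F))/t}{1+\alpha'}\Big)^t\le\min\big\{2^{-t},\ \theta'\exp(-d\,q(E\setminus F))\big\}.$$

We may assume that a bad set exists. Among the bad sets that maximize $\pi$, take an inclusion-minimal one, $F_1$, and put $y=q(E\setminus F_1)$. Then every bad set has $\pi(F)\le\theta'\exp(-dy)$. Removing elements cannot decrease $\pi$, so every bad set other than $F_1$ meets $E\setminus F_1$. For each $t$, it follows that
$$\sum_{\substack{F\ne F_1\text{ bad}\\|F|=t}}\pi(F)\le y\,\frac{(t/d)^{t-1}}{(t-1)!}\le dy\,(3/d)^t .$$
The choice of $k_1$ gives $2^{1-k_1}\cdot3/d\le1/2$. Using $\pi(F)\le2^{-t}$ and summing over $t$, we get $\sum_{F\ne F_1\text{ bad}}\pi(F)^{k_1}\le dy$. Therefore
$$
\begin{aligned}
\Pr[S\text{ is bad}]\le\sum_{F\text{ bad}}\pi(F)^k
&\le\big(\theta'\exp(-dy)\big)^{k-k_1}\big((\theta')^{k_1}+dy\big)\\
&\le(\theta')^k\exp\big(-dy\,(k-k_1-(\theta')^{-k_1})\big)\le(\theta')^k ,
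\end{aligned}
$$
where the last step uses $k\ge k_0$. Finally, $\theta'\to\theta$ as $\eta\to0$. ∎

## Appendix C. Lower bounds in Theorems 1 and 2

Fix $0<q\le1/2$. For a matching $M$, consider the instance with similarity $1-q$ on $M$ and $0$ elsewhere. Its optimum is $q|M|$. Write $\Pr_M$ and $\mathbb E_M$ for a run on this instance. Let $J(F)$ be the number of queries made on $F\subseteq E$, and assume $\mathbb E_MJ(E)\le km$ for all $M$.

We use two facts. First, for $F\subseteq M$ and any event $\mathcal B$ determined by the run,
$$\Pr\nolimits_M[\mathcal B]\ge\mathbb E_{M\setminus F}\big[q^{J(F)}\mathbf 1_{\mathcal B}\big]. \tag{7}$$
Indeed, $q^{J(F)}$ is the likelihood ratio of a run in which all answers on $F$ are zero.

Second, $x\mapsto g_x(q)$ is convex and nonincreasing. So every nonnegative integer random variable $J$ with $\mathbb EJ\le x$ satisfies
$$\mathbb E\,q^J\ge g_x(q). \tag{8}$$

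**Theorem 1.** Suppose that the expected cost is at most $\alpha\,\mathrm{OPT}+\epsilon$ on every instance. Let $M$ be a uniformly random matching of size $t$, let $e$ be a uniformly random element of $M$, and put $M_0=M\setminus\{e\}$. Given $M_0$, the pair $e$ is uniform among the $m'=\binom{n-2t+2}2$ pairs that avoid the vertices of $M_0$.

On the instance $M_0$, joining any of these pairs costs $1$. The algorithm therefore joins at most $\alpha(t-1)q+\epsilon$ of them in expectation. By (7) and (8),
$$\Pr[e\notin\mathcal C_{\rm out}]\ge g_{km/m'}(q)-\frac{\alpha(t-1)q+\epsilon}{m'} .$$
The cost on the instance $M$ is at least $tq+(1-2q)|M\setminus\mathcal C_{\rm out}|$. Taking expectations and dividing by $tq$ gives
$$\alpha+\frac{\epsilon}{tq}\ge1+\frac{1-2q}{q}\Big(g_{km/m'}(q)-\frac{\alpha(t-1)q+\epsilon}{m'}\Big).$$
For $\epsilon=0$, take $t=1$. For $\epsilon=o(n)$, take $t=\lceil\sqrt{n(1+\epsilon)}\rceil$ and let $n\to\infty$. In both cases $\alpha\ge1+(1-2q)g_k(q)/q$. The supremum over $q$ gives $\alpha\ge\alpha_1(k)$. ∎

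**Theorem 2.** Fix an integer $t>\epsilon$ and $0<q<(1-\epsilon/t)/(1+\alpha)$, so that $\alpha tq+\epsilon<t(1-q)$. Let $M$ be a uniformly random matching of size $t$.

An $(\alpha,\epsilon)$-approximate clustering must contain a pair of $M$. It must also contain fewer than $t$ pairs outside $M$, and hence fewer than $2t$ pairs in total. Any fixed clustering is therefore $(\alpha,\epsilon)$-approximate with probability at most $2t^2/m$ over the choice of $M$.

A run on the zero instance is independent of $M$, so in that run $\mathbb EJ(M)\le tk$. By (7) with $F=M$ and by (8), the average error probability is at least
$$g_{tk}(q)-2t^2/m .$$
Let $n\to\infty$, and let $q$ increase to $(1-\epsilon/t)/(1+\alpha)$. For part 1, take $\epsilon=0$ and $t=1$. For part 2, take the maximizer $t$ in the definition of $\theta$. ∎

## Appendix D. Non-adaptive sampling

The next bound applies in particular to the baseline Uniform-FB of [2], even with an exact offline solver.

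**Proposition 2.** *Let $k\ge1$. An algorithm that chooses at most $km$ queries before seeing any answer has worst-case expected ratio at least $1+1/(8\sqrt k)$.*

*Proof.* Some pair $e$ is queried at most $k$ times in expectation, regardless of the instance. Let $\Delta=1/(8\sqrt k)$. Consider the two instances with $s_e=1/2\pm\Delta$ and all other similarities zero.

The Kullback–Leibler divergence between the two runs is at most $16k\Delta^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. On one of the two instances, the algorithm therefore treats $e$ wrongly with probability at least $1/4$. This mistake costs an additional $2\Delta$, while the optimum is below $1/2$. The expected ratio is thus at least $1+\Delta$. ∎
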